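# Maximizing Deep Submodular Functions: Asymptotically Optimal Guarantees at Every Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing a monotone deep submodular function (DSF) over a matroid of rank $k$. Let $d$ be the width of the first layer, and let $\kappa=k\,w_{\min}/w_{\max}$, where $w_{\min}$ and $w_{\max}$ are the extreme weights of that layer. Bai, Noble and Bilmes proved a guarantee of $1-O(\sqrt{\log(d\kappa)/\kappa})$, which is vacuous when $\kappa\le\ln d$. We show that, unless NP = RP, the best polynomial-time ratio over all widths and depths is
$$1-\frac1{\sqrt{8\pi\kappa}}+O(\kappa^{-3/2}).$$
Gradient ascent followed by rounding attains it. We also beat $1-1/e$ for every $\kappa>0$, and we determine the exact threshold for feature-based functions at every $\kappa$. Finally, a new exchange inequality for DSFs gives the ratio $1-O(\kappa^{-1/2})$ from value queries alone, with no access to the network.

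## 1 Introduction

Write $f(v|A)=f(A\cup\{v\})-f(A)$ for the gain of an element under a set function $f:2^V\to\mathbb R_+$, where $V=[n]$. The function is submodular if gains never increase as $A$ grows, and monotone if they are non-negative. The continuous greedy algorithm maximizes any such function over a matroid within a factor $1-1/e$ [8]. Doing better is NP-hard even for coverage functions [13], so stronger guarantees must use further structure.

Deep submodular functions [7, 10] are computed by layered networks with non-negative weights and concave activations. Bai, Noble and Bilmes [3] maximize the natural concave extension of a DSF and round the result. Their main theorem states the ratio
$$(1-\epsilon)\max_{0<\delta<1}(1-\delta)\bigl(1-d\,e^{-\delta^2\kappa}\bigr).\tag{1}$$
This tends to $1-\epsilon$ as $\kappa$ grows. However, it deteriorates with the width, falls below $1-1/e$ for moderate $\kappa$, and comes with no matching hardness result.

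We improve it in four ways. The ratios below omit an arbitrarily small $\epsilon$.

1. **Optimal rate and constant.** The loss is at most $1/\sqrt{8e\kappa}$ at every width and depth, and is $1/\sqrt{8\pi\kappa}+O(\kappa^{-3/2})$ for large $\kappa$ (Theorem 2). Our hardness bound matches up to the $O(\kappa^{-3/2})$ term (Theorem 5).
2. **A gain for every $\kappa>0$.** For $\kappa\le e/2$ we obtain $1-1/(e+2\kappa)$ (Theorem 2).
3. **Exact thresholds.** We find the exact optimal ratio for feature-based functions (Theorem 3). We also find it at every depth under an integer lower bound on the feature loads of an optimal solution (Corollary 1).
4. **Value queries suffice.** For $\kappa>4$, the ratio $1-1/(\sqrt\kappa-1)$ is attainable without seeing the network (Theorem 4). This is already asymptotically better than (1).

For deep functions at a fixed $\kappa$, a small gap remains between our algorithm and our hardness bound. Section 5 gives numerical values.

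### 1.1 Background and Related work

Karimi et al. [16] combined gradient ascent on a concave relaxation with rounding to obtain $1-1/e$ for coverage. Si Salem et al. [20] studied this approach for sums of budget-additive functions.

The closest tight results concern one layer with $0/1$ weights. Barman, Fawzi, Ghoshal and Gürpınar [6] obtained $1-\ell^\ell e^{-\ell}/\ell!$ for $\ell$-multi-coverage, that is, for $f(A)=\sum_u\min(\ell,|A\cap C_u|)$. Their analysis compares Bernoulli sums with Poisson variables in the convex order. Barman, Fawzi and Fermé [5] extended this to concave coverage and proved NP-hardness. We use both the comparison and the hardness theorem. Fahrbach, Liaee and Zadimoghaddam [12] recently accelerated these algorithms, and related Poisson constants occur as correlation gaps [15, 22]. The algorithms of [5, 6, 12] need the set system explicitly and do not treat nested activations.

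Several other ingredients have known origins.

- Lemma 3 is a continuous form of Edmonds' greedy marginal vector [11]; see also [2].
- The cut in Theorem 3 is a mixed-integer rounding inequality [17].
- Setting aside a part of the objective that incurs no loss is in the spirit of [21].
- Averaging gradients along a ray is the non-oblivious technique of [14, 23], where it yields $1-1/e$.

To take the last technique beyond $1-1/e$ we prove Lemma 5. It is a multivariate relative of flow cover inequalities [19] and of lifted inequalities for a concave function of a single linear form [1].

## 2 Background and Problem Setup

### 2.1 Matroids and base polytopes

Let $\mathcal M$ be a loopless matroid on $V$ of rank $k\ge1$. Let $\mathcal P$ be the convex hull of the indicator vectors $\mathbf 1_B$ of its bases. Every $x\in\mathcal P$ has $\|x\|_1=k$, and the Euclidean diameter of $\mathcal P$ is at most $\sqrt{2k}$.

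### 2.2 Deep submodular functions

A monotone DSF has the form $f(A)=G(W\mathbf 1_A)$. Here $W\in\mathbb R_+^{d\times n}$ is the first weight layer, with columns $w_v$. The function $G$ is built from the $d$ coordinates by non-negative linear combinations and by activations $\phi:\mathbb R_+\to\mathbb R_+$ that are continuous, concave and non-decreasing, with $\phi(0)=0$. As in [3], a non-negative modular term is counted as part of the network. We call $f$ *feature-based* if $G(y)=\sum_u\phi_u(y_u)$.

We assume $f\not\equiv0$, delete units that vanish identically, and scale each row of $W$ to have maximum $1$, absorbing the scale into $G$. Then
$$\kappa/k\le W_{uv}\le1\quad\text{for all }u,v.$$

**Lemma 1** (cf. [7])**.** *$G$ is continuous, concave and non-decreasing, $G(0)=0$, and*
$$G(y+a)-G(y)\ge G(z+a)-G(z)\qquad(0\le y\le z,\ a\ge0).\tag{DR}$$

*Proof.* Coordinates have these properties, and non-negative combinations preserve them. For $\phi\circ G$, only (DR) needs checking. Put $t=G(y+a)-G(y)$. Then
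$$\phi(G(y)+t)-\phi(G(y))\ge\phi(G(z)+t)-\phi(G(z))\ge\phi(G(z+a))-\phi(G(z)).\qquad\square$$

### 2.3 DSF maximization

Our goal is to approximate $\mathrm{OPT}=\max_{A\in\mathcal M}f(A)$, which is attained at a base. We work in real arithmetic and charge unit cost for evaluating an activation or its supergradient. Projection and linear programming over $\mathcal P$, possibly with extra linear constraints, are standard polynomial-time subroutines.

Let $N_\mu$ be a Poisson variable of mean $\mu$. For $\kappa>0$, our guarantees use the quantities
$$p(\mu)=\Pr[N_\mu=\lfloor\mu\rfloor],\qquad D(\mu)=E(\mu-N_\mu)_+,$$
$$\gamma(\kappa)=\max_{\ell\in\mathbb Z_{\ge0}}\frac{D(\ell)}{\kappa+\ell},\qquad \bar\gamma(\kappa)=\max_{\mu\in\mathbb R_{\ge0}}\frac{D(\mu)}{\kappa+\mu}.$$

**Lemma 2.** *The function $p$ is non-increasing, and $D(\mu)=\mu p(\mu)\le\sqrt{\mu/(2e)}$. Moreover, $\gamma(\kappa)\le\bar\gamma(\kappa)\le1/\sqrt{8e\kappa}$. As $\kappa\to\infty$, both $\gamma(\kappa)$ and $\bar\gamma(\kappa)$ equal $1/\sqrt{8\pi\kappa}+O(\kappa^{-3/2})$.*

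*Proof.* See Appendix A. $\square$

## 3 Continuous extensions of a DSF

### 3.1 The natural concave extension

The natural concave extension of $f$ is $F(x)=G(Wx)$. The factor $d$ in (1) comes from requiring all features to be close to their means at once. The next lemma lets us treat the features one at a time.

**Lemma 3.** *Let $h$ be concave and satisfy (DR) on a box $[y,z]$. Put $z^u=(z_1,\dots,z_u,y_{u+1},\dots,y_d)$ and $c_u=h(z^u)-h(z^{u-1})$. Then $\sum_uc_u=h(z)-h(y)$. If $a_u=y_u+\tau_u(z_u-y_u)$ with $\tau_u\in[0,1]$, then*
$$h(a)\ge h(y)+\sum_u\tau_uc_u.$$

*Proof.* Move from $y$ to $a$ one coordinate at a time. By (DR), step $u$ gains at least what the same step gains from $z^{u-1}$. By concavity, that is at least $\tau_uc_u$. $\square$

Apply the lemma to $G$ on $[0,z]$, where $z>0$. By monotonicity we obtain $c_u\ge0$ with $\sum_uc_u=G(z)$ and
$$G(y)\ge\sum_uc_u\min(1,y_u/z_u)\qquad\text{for all }y\ge0.\tag{2}$$

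### 3.2 Multilinear extension

Write $A\sim x$ when $A$ contains each $v$ independently with probability $x_v$. The multilinear extension of a set function $h$ is $\mathcal L_h(x)=E_{A\sim x}h(A)$. For submodular $h$, it is concave along non-negative directions [8].

**Rounding.** Randomized pipage rounding and swap rounding [8, 9] turn $x\in\mathcal P$ into a random base $B$ without consulting the objective. They satisfy $Eh(B)\ge\mathcal L_h(x)$ for every submodular $h$.

We may therefore analyze the rounding with any submodular function that agrees with $f$ on bases. Define
$$U_{uv}=W_{uv}-\kappa/k\in[0,1],\qquad f_0(A)=G(\kappa\mathbf 1+U\mathbf 1_A).$$
By Lemma 1, $f_0$ is monotone and submodular. It equals $f$ on sets of size $k$. Under $f_0$, an amount $\kappa$ of each feature is deterministic, which asymptotically halves the loss.

Following [3], let $\Delta(x)=\min_u(Wx)_u$ be the smallest feature load. On $\mathcal P$ we have $\Delta(x)\ge\kappa$.

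**Theorem 1.** *Let $f$ be a DSF of any width and depth.*

*(a) If $x\in[0,1]^n$ and $\Delta(x)>0$, then $\bigl(1-p(\Delta(x))\bigr)F(x)\le\mathcal L_f(x)\le F(x)$.*

*(b) If $\kappa>0$, rounding any $x\in\mathcal P$ gives $Ef(B)\ge(1-\bar\gamma(\kappa))F(x)$.*

*The constant in (a) is best possible for each value of $\Delta(x)$. The constant in (b) is best possible for each $\kappa$, whatever rounding is used.*

*Proof.* See Appendix B. $\square$

Part (a) is the sharp form of [3, Theorem 1].

## 4 Projected Gradient Ascent

Starting from any $x^{(1)}\in\mathcal P$, let $x^{(t+1)}$ be the Euclidean projection of $x^{(t)}+\eta g^{(t)}$ onto $\mathcal P$. The following standard bound allows arbitrary, adaptively chosen directions $g^{(t)}$.

**Lemma 4** ([24]; see also [4])**.** *If $\|g^{(t)}\|_2\le\Lambda$ for all $t$ and $\eta=\sqrt{2k/T}/\Lambda$, then every $z\in\mathcal P$ satisfies*
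$$\frac1T\sum_{t=1}^Tg^{(t)}\cdot(z-x^{(t)})\le\Lambda\sqrt{2k/T}.$$

### 4.1 Supergradients of the concave extension

**Algorithm 1.** Take $g^{(t)}$ to be a supergradient of $\ln F$ at $x^{(t)}$, computed by backpropagation. Use $\Lambda=\sqrt n/\kappa$ and $T=\lceil2nk/(\kappa\epsilon)^2\rceil$. Round the average of the $T$ iterates.

**Theorem 2.** *Let $f$ be any DSF with $\kappa>0$, and let $0<\epsilon<1$.*

*(a) Algorithm 1 returns a base with $Ef(B)\ge(1-\epsilon)(1-\bar\gamma(\kappa))\,\mathrm{OPT}$.*

*(b) Suppose $\kappa\le e/2$. Also run continuous greedy on $f_0-f_0(\emptyset)$ and extend its output to a base. The better of the two bases has expected value at least*
$$(1-\epsilon)\Bigl(1-\frac1{e+2\kappa}\Bigr)\mathrm{OPT}.$$

*Proof.* See Appendix C. $\square$

For $\kappa\ge e/2$ we have $\bar\gamma(\kappa)\le1/(2e)$, so the two parts together beat $1-1/e$ for every $\kappa>0$. If $\kappa<\epsilon$, continuous greedy alone is within $\epsilon$ of the ratio in (b). The running time can thus be kept polynomial uniformly in $\kappa$.

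### 4.2 Feature-based functions

For one layer, strengthening the relaxation replaces $\bar\gamma$ by $\gamma$. Theorem 5 shows that this is optimal.

**Theorem 3.** *For feature-based $f$ with $\kappa>0$, a polynomial-time algorithm returns a base with $Ef(B)\ge(1-\epsilon)(1-\gamma(\kappa))\,\mathrm{OPT}$.*

*Proof.* See Appendix D. $\square$

### 4.3 Gradient ascent with a value oracle

A value oracle does not provide $F$, so we need a consequence of concavity that concerns sets. Let $f^+(A)=G(W\mathbf 1_A+\mathbf 1)$. This is the value of $A$ together with one fictitious element that has maximum weight in every feature. It appears only in the analysis.

**Lemma 5** (Exchange inequality)**.** *For every DSF and all $A,O\subseteq V$,*
$$f(O)\le f(A)+\sum_{i\in O\setminus A}f(i|A)-\sum_{j\in A\setminus O}f^+(j|A-j).$$

*Proof.* See Appendix E. $\square$

The classical inequality of [18] subtracts $f(j|(A\cup O)-j)$ instead. Lemma 5 says that, for a DSF, one extra element can take the place of the whole set $O$.

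**Algorithm 2.** Given $\Delta_0>4$, put $s=1-2/\sqrt{\Delta_0}$. At step $t$, draw $\tau$ uniformly from $[s,1]$, draw $A\sim\tau x^{(t)}$, and set $g^{(t)}_i=f(i|A-i)$ for all $i$. Use $\Lambda=\sqrt n\max_if(\{i\})$ and $T=\lceil2nk/\epsilon^2\rceil$. Round one of the $T$ iterates, chosen uniformly.

**Theorem 4.** *Suppose every base $B$ has $\Delta(\mathbf 1_B)\ge\Delta_0>4$. If $\kappa>4$, one may take $\Delta_0=\kappa$. Algorithm 2 makes $O(n^2k/\epsilon^2)$ value queries and returns a base with*
$$Ef(B)\ge(1-\epsilon)\Bigl(1-\frac1{\sqrt{\Delta_0}-1}\Bigr)\mathrm{OPT}.$$
*The same holds for every $\ell$-multi-coverage function with $\Delta_0=\ell>4$, with no assumption on the bases.*

*Proof.* See Appendix F. $\square$

## 5 Hardness and Comparison of Bounds

We use the gap established by Barman, Fawzi and Fermé [5, proof of Theorem 4 in Section 3.2, with Proposition B.1].

> Fix an integer $\ell\ge1$ and $\eta>0$. Given $k$ and a function $m(A)=\sum_{u=1}^d\min(\ell,|A\cap C_u|)$, it is NP-hard to distinguish two cases. **Yes:** some $k$-set has $m(A)=d\ell$. **No:** every $k$-set has $m(A)\le(1-p(\ell)+\eta)d\ell$.

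**Theorem 5.** *Fix a rational $\kappa>0$ and $\epsilon>0$. It is NP-hard to achieve the ratio $1-\gamma(\kappa)+\epsilon$ on instances with $kw_{\min}/w_{\max}=\kappa$, even for feature-based functions under a cardinality constraint. A randomized polynomial-time algorithm with this expected ratio would imply NP = RP.*

*Proof.* Let $\ell$ attain $\gamma(\kappa)$, take $\eta=\epsilon/3$, and put $\rho=\kappa/k$. Instances with bounded $k$ can be solved by enumeration, so assume $\rho<\min(1,\epsilon/3)$. We may also assume that the incidence matrix contains both zeros and ones. Define
$$f(A)=\sum_u\min\bigl\{\rho|A|+(1-\rho)|A\cap C_u|,\ \kappa+(1-\rho)\ell\bigr\}.$$
Its weights are $\rho$ and $1$, and on $k$-sets it equals $d\kappa+(1-\rho)m(A)$. The No optimum divided by the Yes optimum is therefore at most
$$\frac{\kappa+(1-\rho)(\ell-D(\ell)+\eta\ell)}{\kappa+(1-\rho)\ell}\le1-\gamma(\kappa)+\rho+\eta<1-\gamma(\kappa)+\tfrac23\epsilon.$$
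On a Yes instance, an algorithm with the stated ratio exceeds the No bound. A randomized one does so with probability at least $\epsilon/3$. $\square$

Lemma 2 and Theorems 2 and 5 give the formula in the abstract. In terms of $\Delta$, we obtain an exact threshold at every depth, with zero weights allowed.

**Corollary 1.** *Fix an integer $\ell\ge1$. Consider DSFs for which some optimal base $O$ has $\Delta(\mathbf 1_O)\ge\ell$. The ratio $1-\ell^\ell e^{-\ell}/\ell!-\epsilon$ is attainable in polynomial time. The ratio $1-\ell^\ell e^{-\ell}/\ell!+\epsilon$ is not, unless NP = RP.*

*Proof.* Run Algorithm 1 over the convex set $\{x\in\mathcal P:Wx\ge\ell\mathbf 1\}$, with $\ell$ in place of $\kappa$. The argument of Appendix C gives $F(x)\ge(1-\epsilon)\mathrm{OPT}$, and Theorem 1(a) applies. For hardness, note that the Yes instances above satisfy the promise. $\square$

The table compares the bounds, omitting $\epsilon$. The first row evaluates (1) at its most favorable width.

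| $\kappa$ | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|
| Bound (1), with $d=1$ | 0.0145 | 0.1213 | 0.4806 | 0.7884 |
| Theorem 2, any width and depth | 0.6573 | 0.7941 | 0.9367 | 0.9800 |
| Hardness, attained for one layer | 0.6656 | 0.8161 | 0.9374 | 0.9801 |

Whether the last row is attainable at every depth remains open.

## References

[1] S. Ahmed, A. Atamtürk. Maximizing a class of submodular utility functions. *Math. Program.*, 2011.

[2] F. Bach. Submodular functions: from discrete to continuous domains. *Math. Program.*, 2019.

[3] W. Bai, W. S. Noble, J. Bilmes. Submodular maximization via gradient ascent: the case of deep submodular functions. NeurIPS 2018.

[4] S. Bubeck. Convex optimization: algorithms and complexity. *Found. Trends Mach. Learn.*, 2015.

[5] S. Barman, O. Fawzi, P. Fermé. Tight approximation guarantees for concave coverage problems. STACS 2021; arXiv:2010.00970.

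[6] S. Barman, O. Fawzi, S. Ghoshal, E. Gürpınar. Tight approximation bounds for maximum multi-coverage. arXiv:1905.00640.

[7] J. Bilmes, W. Bai. Deep submodular functions. arXiv:1701.08939.

[8] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[9] C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS 2010.

[10] B. Dolhansky, J. Bilmes. Deep submodular functions: definitions and learning. NeurIPS 2016.

[11] J. Edmonds. Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, 1970.

[12] M. Fahrbach, M. Liaee, M. Zadimoghaddam. Accelerated relax-and-round for concave coverage problems. arXiv:2605.06900.

[13] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

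[14] Y. Filmus, J. Ward. A tight combinatorial algorithm for submodular maximization subject to a matroid constraint. FOCS 2012.

[15] E. Husić, Z. K. Koh, G. Loho, L. Végh. On the correlation gap of matroids. arXiv:2209.09896.

[16] M. Karimi, M. Lucic, H. Hassani, A. Krause. Stochastic submodular maximization: the case of coverage functions. NeurIPS 2017.

[17] G. Nemhauser, L. Wolsey. A recursive procedure to generate all cuts for 0–1 mixed integer programs. *Math. Program.*, 1990.

[18] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.

[19] M. Padberg, T. Van Roy, L. Wolsey. Valid linear inequalities for fixed charge problems. *Oper. Res.*, 1985.

[20] T. Si Salem, G. Özcan, I. Nikolaou, E. Terzi, S. Ioannidis. Online submodular maximization via online convex optimization. arXiv:2309.04339.

[21] M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. arXiv:1311.4728.

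[22] Q. Yan. Mechanism design via correlation gap. SODA 2011.

[23] Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. ICML 2022.

[24] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## A Proof of Lemma 2

Let $\ell=\lfloor\mu\rfloor$. The sum defining $D$ telescopes:
$$D(\mu)=\sum_{j\le\ell}(\mu-j)\frac{e^{-\mu}\mu^j}{j!}=\frac{e^{-\mu}\mu^{\ell+1}}{\ell!}=\mu p(\mu).$$
The function $p$ is continuous at the integers, and $e^{-\mu}\mu^\ell$ decreases for $\mu\ge\ell$. Hence $p$ is non-increasing.

Maximizing $e^{-\mu}\mu^{\ell+1/2}$ over $\mu$ gives
$$D(\mu)\le q_\ell\sqrt\mu,\qquad q_\ell=\frac{((\ell+1/2)/e)^{\ell+1/2}}{\ell!}.$$
By concavity of the logarithm,
$$\ln(q_\ell/q_{\ell-1})=\int_{\ell-1/2}^{\ell+1/2}\ln t\,dt-\ln\ell\le0.$$
Thus $q_\ell\le q_0=1/\sqrt{2e}$. In particular, the maxima defining $\gamma$ and $\bar\gamma$ exist. Since $\sqrt\mu/(\kappa+\mu)\le1/(2\sqrt\kappa)$, we get $\bar\gamma(\kappa)\le1/\sqrt{8e\kappa}$.

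By Stirling's formula, both $q_\ell$ and $D(\ell)/\sqrt\ell$ equal $(1+O(1/\ell))/\sqrt{2\pi}$. The choice $\ell=\lceil\kappa\rceil$ gives the asymptotic lower bound on $\gamma$. For the upper bound on $\bar\gamma$, there are two cases.

- If $\mu\ge\kappa/4$, then $D(\mu)/(\kappa+\mu)\le q_{\lfloor\kappa/4\rfloor}/(2\sqrt\kappa)=(1+O(1/\kappa))/\sqrt{8\pi\kappa}$.
- If $\mu\le\kappa/4$, then $D(\mu)/(\kappa+\mu)\le2q_0/(5\sqrt\kappa)<1/\sqrt{8\pi\kappa}$. $\square$

## B Proof of Theorem 1

We first recall the Poisson comparison. Write $Y\preceq Z$ if $E\psi(Y)\le E\psi(Z)$ for every convex Lipschitz $\psi$. This order is preserved by independent sums, and it holds whenever $E[Z|Y]=Y$.

Let $\zeta\ge0$ be bounded, with independent copies $\zeta_j$. The sequence $m\mapsto E\psi(\zeta_1+\dots+\zeta_m)$ is convex, because $\psi$ has increasing increments. Jensen's inequality therefore gives
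$$\zeta\preceq\sum_{j=1}^{N_1}\zeta_j,\tag{3}$$
where $N_1$ is independent of the $\zeta_j$.

Let $X=\mathbf 1_A$ with $A\sim x$, and let $a\in[0,1]^n$. Replace each $a_iX_i$ by a Bernoulli variable of the same mean and apply (3). This yields $a\cdot X\preceq N_{a\cdot x}$, so
$$E(a\cdot x-a\cdot X)_+\le D(a\cdot x).\tag{4}$$

**Part (a).** The upper bound is Jensen's inequality. For the lower bound, use (2) with $z=Wx$ and $y=WX$, and apply (4) to each row:
$$\mathcal L_f(x)\ge\sum_uc_u\Bigl(1-\frac{D(z_u)}{z_u}\Bigr)\ge\bigl(1-p(\Delta(x))\bigr)F(x).$$

**Part (b).** Put $\mu=Ux$, so that $z=Wx=\kappa\mathbf 1+\mu$. Use (2) with $y=\kappa\mathbf 1+UX$, and apply (4) to the rows of $U$:
$$Ef(B)=Ef_0(B)\ge\mathcal L_{f_0}(x)\ge F(x)-\sum_uc_u\frac{D(\mu_u)}{\kappa+\mu_u}.\tag{5}$$
The last sum is at most $\bar\gamma(\kappa)F(x)$.

**Tightness.** For (a), fix $\theta>0$ and take $f(A)=\min(|A|,\theta)$ and $x=(\theta/n)\mathbf 1$. Then $\Delta(x)=F(x)=\theta$, while $\mathcal L_f(x)\to\theta-D(\theta)$ as $n\to\infty$.

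For (b), let $\mu$ attain $\bar\gamma(\kappa)$. Take a uniform matroid of rank $k>\max(\kappa,\mu)$ and put $\rho=\kappa/k$. With $S\sim(\mu/k)\mathbf 1$, define the feature-based function
$$f(A)=E_S\min\bigl\{\rho|A|+(1-\rho)|A\cap S|,\ \kappa+(1-\rho)\mu\bigr\}.$$
Every base has value $\kappa+(1-\rho)E\min(\mathrm{Bin}(k,\mu/k),\mu)$. By the law of large numbers, $F((k/n)\mathbf 1)\to\kappa+(1-\rho)\mu$ as $n\to\infty$. Letting $k\to\infty$ afterwards, the ratio tends to $1-D(\mu)/(\kappa+\mu)$. $\square$

## C Proof of Theorem 2

**Part (a).** Let $x\in\mathcal P$. Since $Wx\ge\kappa\mathbf 1$ and $f\not\equiv0$, we have $F(x)>0$. A supergradient $\xi$ of $G$ at $Wx$ is non-negative and satisfies
$$\kappa\|\xi\|_1\le\xi\cdot Wx\le G(Wx)-G(0)=F(x).$$
So the supergradient $W^\top\xi/F(x)$ of the concave function $\ln F$ has entries in $[0,1/\kappa]$.

By Lemma 4 and concavity, the average iterate $x$ has $\ln F(x)\ge\ln\mathrm{OPT}-\epsilon$. Hence $F(x)\ge(1-\epsilon)\mathrm{OPT}$, and Theorem 1(b) gives the claim.

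**Part (b).** Keep this $x$ and the notation of (5). Set
$$b_u=\frac\kappa{\kappa+\mu_u},\qquad b=\sum_u\frac{c_u}{F(x)}\,b_u.$$
Lemma 2 gives $D(\mu_u)/(\kappa+\mu_u)\le\sqrt{b_u(1-b_u)/(2e\kappa)}$. The function $\sqrt{t(1-t)}$ is concave, so (5) implies
$$Ef(B)\ge\Bigl(1-\sqrt{\tfrac{b(1-b)}{2e\kappa}}\Bigr)F(x).\tag{6}$$
By (2), $f_0(\emptyset)=G(\kappa\mathbf 1)\ge bF(x)$. The base $B'$ obtained from continuous greedy [8] therefore satisfies
$$Ef(B')\ge\Bigl(1-\frac1e\Bigr)\mathrm{OPT}+\frac{f_0(\emptyset)}e\ge(1-\epsilon)\Bigl(1-\frac{1-b}e\Bigr)\mathrm{OPT}.\tag{7}$$
Let $b_0=2\kappa/(e+2\kappa)$, which is at most $1/2$. If $b\le b_0$, the square root in (6) is at most $1/(e+2\kappa)$. If $b\ge b_0$, then $(1-b)/e\le1/(e+2\kappa)$ in (7). $\square$

## D Proof of Theorem 3

**Reduction to truncations.** On a base, each feature lies in $[\kappa,k]$. Let $t_j=\kappa(1+\epsilon)^j$ for $0\le j\le\lceil\log_{1+\epsilon}(k/\kappa)\rceil$. Interpolate each $\phi_u$ linearly at $0$ and the points $t_j$, and extend it by a constant.

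On $[\kappa,k]$, the interpolant lies between $(1-\epsilon)\phi_u$ and $\phi_u$. It is a non-negative combination of the functions $\min(\cdot,t_j)$. We thus obtain a submodular function
$$\tilde f(A)=\sum_q\alpha_q\bigl(\kappa+\min(\theta_q,a_q\cdot\mathbf 1_A)\bigr)$$
with polynomially many terms and $(1-\epsilon)f\le\tilde f\le f$ on bases. Here $\alpha_q,\theta_q\ge0$, and each $a_q$ is a row of $U$.

**The relaxation.** Fix one term. Write $\theta=\ell+s$ with $\ell=\lfloor\theta\rfloor$, and define
$$R(x)=\min\Bigl\{\theta,\ \ a\cdot x,\ \ (1-s)\ell+\sum_i\min(a_i,s)x_i\Bigr\}.$$
Consider $x=\mathbf 1_A$. If at most $\ell$ elements of $A$ have $a_i>s$, the third expression is at least $a\cdot x$. Otherwise it is at least $\theta$. Hence $R(\mathbf 1_A)=\min(\theta,a\cdot\mathbf 1_A)$.

The algorithm maximizes $\sum_q\alpha_q(\kappa+R_q(x))$ over $\mathcal P$ by linear programming, and then rounds. Write $R=R(x)$ and $\gamma=\gamma(\kappa)$, and let $X=\mathbf 1_A$ with $A\sim x$. It suffices to prove
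$$E\min(\theta,a\cdot X)\ge R-\gamma(\kappa+R).\tag{8}$$

**Comparison with two Poisson variables.** Round each $a_i$ independently and without bias to its neighbors in $\{0,s,1\}$. This also preserves the expectation of $\min(a_i,s)$. Applying (3) to each summand gives
$$a\cdot X\preceq Y=N_m+sN'_{m'},\qquad m+sm'=a\cdot x,\qquad s(m+m')=\sum_i\min(a_i,s)x_i,$$
with independent Poisson variables. If $s=0$, take $m'=0$. We now change $Y$ in three steps, none of which increases $E\min(\theta,Y)$.

1. If $m>\ell$, replace $(m,m')$ by $(\ell,\,m'+m-\ell)$. This shrinks some jumps from $1$ to $s$, and the mean becomes the third expression in $R(x)$. In either case we now have $m\le\ell$ and $EY\ge R$.
2. Lower the rates until $EY=R$.
3. Raise $m$ to $\min(\ell,R)$, lowering $m'$ to keep the mean fixed. This is allowed because $sN_r\preceq N_{sr}$, by thinning.

The result is $Y_R=N_R$ if $R\le\ell$, and $Y_R=N_\ell+sN'_{(R-\ell)/s}$ if $\ell<R\le\theta$. We have $E\min(\theta,Y_R)=R-Q(R)$, where $Q(R)=E(Y_R-\theta)_+$.

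The function $Q$ is convex on $[0,\ell]$ and on $[\ell,\theta]$, since its second derivative in a Poisson rate is an expected second difference of a convex function. So it suffices to check $Q(R)\le\gamma(\kappa+R)$ at $R=0,\ell,\theta$.

We have $Q(0)=0$ and $Q(\ell)\le E(N_\ell-\ell)_+=D(\ell)\le\gamma(\kappa+\ell)$. Finally,
$$Y_\theta-\theta=(1-s)(N_\ell-\ell)+s(N_\ell+N'_1-\ell-1).$$
By convexity, $Q(\theta)\le(1-s)D(\ell)+sD(\ell+1)\le\gamma(\kappa+\theta)$. This proves (8). $\square$

## E Proof of Lemma 5

We use only concavity and (DR). We may assume that $G$ has a supergradient at every point of $\mathbb R^d_+$. Otherwise, prove the inequality for $G(\cdot+\eta\mathbf 1)$ and let $\eta\downarrow0$.

Let $y=W\mathbf 1_A$ and $z=W\mathbf 1_O-y$. Define $b_u=\min(1,\max(0,z_u))$. Choose a supergradient $\xi$ of $G$ at $y+b$, and put
$$h(a)=G(y+a)-G(y)-\xi\cdot a\qquad(a\ge-y).$$
Then $h$ is concave, satisfies (DR), vanishes at $0$, and is maximized at $b$.

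Let $r=|A\setminus O|$. Let $\mathcal S$ be the list of vectors $w_i$ for $i\in O\setminus A$ and $\mathbf 1-w_j$ for $j\in A\setminus O$. These vectors lie in $[0,1]^d$ and sum to $z+r\mathbf 1$. The linear terms therefore cancel, and the lemma is equivalent to
$$\sum_{a\in\mathcal S}h(a)-r\,h(\mathbf 1)\ge h(z).\tag{9}$$

**A separable lower bound.** Apply Lemma 3 on $[0,b]$, with increments $c_u$, and on $[b,\mathbf 1]$, with increments $-c'_u$. By (DR) and the maximality of $h(b)$,
$$c_u\ge h(b)-h(b-b_u\mathbf e_u)\ge0,\qquad -c'_u\le h(b+(1-b_u)\mathbf e_u)-h(b)\le0.$$
Also $h(b)=\sum_uc_u$ and $h(\mathbf 1)=\sum_u(c_u-c'_u)$.

For $a\in[0,1]^d$, (DR) gives $h(a)\ge h(a\wedge b)+h(a\vee b)-h(b)$. Applying Lemma 3 in both boxes yields
$$h(a)\ge\sum_{u:\,b_u>0}c_u\sigma_u(a_u)-\sum_{u:\,b_u<1}c'_u\tau_u(a_u),\tag{10}$$
where $\sigma_u(t)=\min(1,t/b_u)$ and $\tau_u(t)=(t-b_u)_+/(1-b_u)$. The omitted coefficients are zero.

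**If $b_u>0$, then $\sum_{a\in\mathcal S}\sigma_u(a_u)\ge r+1$.** In this case $z_u\ge b_u$. Let $M$ of the entries $a_u$ be at least $b_u$. The claim is clear if $M\ge r+1$. Otherwise the remaining entries sum to at least $r+b_u-M$, so
$$\sum_{a\in\mathcal S}\sigma_u(a_u)\ge M+\frac{r-M}{b_u}+1\ge r+1.$$

**If $b_u<1$, then $\sum_{a\in\mathcal S}\tau_u(a_u)\le r$.** In this case $z_u\le b_u$. Let $M$ of the entries exceed $b_u$. The claim is clear if $M\le r$. Otherwise
$$\sum_{a\in\mathcal S}(a_u-b_u)_+\le r+b_u-Mb_u\le r(1-b_u).$$

Summing (10) over $\mathcal S$ now shows that the left side of (9) is at least
$$(r+1)\sum_uc_u-r\sum_uc'_u-r\sum_u(c_u-c'_u)=h(b)\ge h(z).\qquad\square$$

## F Proof of Theorem 4

Let $O$ be an optimal base. By (DR), $f(j|A-j)-f^+(j|A-j)\ge0$. Adding these terms for $j\in A\cap O$ to Lemma 5 gives
$$f(O)\le f(A)+\sum_{i\in O}f(i|A-i)-\sum_{j\in A}f^+(j|A-j).$$
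Taking expectations over $A\sim z$, for any $z\in[0,1]^n$, we get
$$\mathrm{OPT}\le\mathcal L_f(z)+\nabla\mathcal L_f(z)\cdot\mathbf 1_O-\nabla\mathcal L_{f^+}(z)\cdot z.\tag{11}$$

Fix $x\in\mathcal P$, and define
$$H(\tau)=\mathcal L_f(\tau x),\qquad \Gamma(\tau)=\mathcal L_{f^+}(\tau x)-H(\tau).$$
The function $H$ is concave and non-decreasing with $H(0)=0$, so $H'(s)\le H(1)/s$. The function $\Gamma$ is non-negative, and it is non-increasing by (DR). In particular, $\tau\Gamma'(\tau)\ge\Gamma'(\tau)$. Putting $z=\tau x$ in (11) gives
$$\nabla\mathcal L_f(\tau x)\cdot(\mathbf 1_O-x)\ge\mathrm{OPT}-H(\tau)-(1-\tau)H'(\tau)+\Gamma'(\tau).\tag{12}$$

We integrate this over $[s,1]$, an interval of length $\delta=2/\sqrt{\Delta_0}$.

**The terms in $H$.** On this interval $0\le H'(\tau)\le H'(s)$. Hence
$$\int_s^1\bigl[H(\tau)+(1-\tau)H'(\tau)-H(1)\bigr]d\tau=\int_s^1(1+s-2\tau)H'(\tau)\,d\tau\le\frac{\delta^2}4H'(s)\le\frac{\delta^2H(1)}{4s}.\tag{13}$$

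**The term in $\Gamma$.** We claim that
$$\Gamma(s)-\Gamma(1)\le\frac{H(1)}{s\Delta_0}.\tag{14}$$
Fix a set $A$, let $y=W\mathbf 1_A$, and apply Lemma 3 to $G$ on $[y,y+\mathbf 1]$. This gives $c\ge0$ with $\sum_uc_u=f^+(A)-f(A)$ and
$$f(j|A-j)\ge G(y+w_j)-G(y)\ge c\cdot w_j\qquad\text{for all }j.$$
Since $x$ is a convex combination of bases, $Wx\ge\Delta_0\mathbf 1$. Therefore
$$\sum_jx_jf(j|A-j)\ge\Delta_0\bigl(f^+(A)-f(A)\bigr).$$
Averaging over $A\sim sx$ gives $H'(s)\ge\Delta_0\Gamma(s)$, which proves (14).

For $\ell$-multi-coverage, $\Gamma(\tau)=\sum_u\Pr_{A\sim\tau x}[\,|A\cap C_u|<\ell\,]$. So (14) follows directly from
$$\Gamma(s)-\Gamma(1)\le\sum_u\Pr_{A\sim x}[\,|A\cap C_u|\ge\ell\,]\le H(1)/\ell.$$

**Conclusion.** The expected direction of Algorithm 2 at $x$ is $\bar g(x)=\delta^{-1}\int_s^1\nabla\mathcal L_f(\tau x)\,d\tau$. We have
$$\frac1s\Bigl(\frac\delta4+\frac1{\delta\Delta_0}\Bigr)=\frac1{\sqrt{\Delta_0}-2}.$$
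Combining (12), (13) and (14) therefore gives
$$\bar g(x)\cdot(\mathbf 1_O-x)\ge\mathrm{OPT}-\frac{\sqrt{\Delta_0}-1}{\sqrt{\Delta_0}-2}\,\mathcal L_f(x).$$

The matroid is loopless, so $\|g^{(t)}\|_2\le\Lambda\le\sqrt n\,\mathrm{OPT}$. By Lemma 4, the expectation of the left side, averaged over the iterates, is at most $\epsilon\,\mathrm{OPT}$. Thus
$$\frac1T\sum_{t=1}^TE\,\mathcal L_f(x^{(t)})\ge(1-\epsilon)\Bigl(1-\frac1{\sqrt{\Delta_0}-1}\Bigr)\mathrm{OPT}.$$
Rounding preserves this bound in expectation and makes no value queries. Each iteration makes $n+1$ queries, for a total of $O(n^2k/\epsilon^2)$. $\square$
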